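\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\cal E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\rvh}{{\bf h}}
\newcommand{\rvx}{{\bf x}}
\newcommand{\rvy}{{\bf y}}
\newcommand{\rvn}{{\bf n}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Capacity per Unit Cost with Causal Transmitter CSI:\\
a Short Proof, and a Correction for Fading Paper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete memoryless channel with i.i.d.\ states and a zero cost input is
considered, where the transmitter has causal channel state information (CSI)
and the receiver has none. Borade and Zheng found its capacity per unit cost.
Their theorem is proved here from the law of large numbers and Jensen's
inequality. One likelihood ratio gives both the decoder and the converse. No
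mutual information, Fano's inequality, large deviation theorem or earlier
coding theorem is needed. The converse holds at every code length and allows
feedback.

The same paper states that the i.i.d.\ Rayleigh fading channel with causal
transmitter CSI, no receiver CSI, fixed power $P$ and large bandwidth $W$ has
capacity asymptotic to $P\ln W$. That statement is shown to be incorrect. The
capacity (without feedback) is asymptotic to $\frac14P\ln W$, whether the
transmitter CSI is causal or not.
\end{abstract}

\section{Introduction}

Consider a channel whose input $X_i$, state $S_i$ and output $Y_i$ at time $i$
lie in finite or countable sets ${\cal X}$, ${\cal S}$ and ${\cal Y}$. Each
state has distribution $P_S$ and is independent of the message and of the
past. Given $X_i$, $S_i$, the message and the past, the output has
distribution
\[
P_{Y|XS}(\,\cdot\,|X_i,S_i).
\]
Input $x$ costs $b(x)\in[0,\infty)$, and there is an input $0$ with $b(0)=0$.
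The transmitter sees $S_i$ just before it chooses $X_i$. The receiver sees
only the outputs. We ask how many nats can be sent reliably per unit of cost.

Shannon \cite{shannon} showed that causal CSI can be handled by treating
mappings from states to inputs as the letters of a new channel. For channels
without states, Verd\'u \cite{verdu} showed that the capacity per unit cost is
the supremum of a ratio of divergence to cost, and that orthogonal codes
achieve it.

Later, Borade and Zheng \cite[Theorem 3]{bz} combined these ideas to solve the
problem above.\footnote{All numbering and all comments refer to the 2005 arXiv
version of \cite{bz}.} Their direct part applies Sanov's theorem twice. Their
converse passes through Fano's inequality, Shannon's single-letter bound, a
time-sharing variable and a bound of mutual information by divergence. They
also note that the result follows from the theorems of \cite{shannon} and
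\cite{verdu}, which moves the work into those theorems. Our main purpose is a
complete proof that needs none of these steps.

The other capacity theorem of that paper, \cite[Theorem 1]{bz}, concerns $W$
bands of i.i.d.\ Rayleigh fading with total power $P$. With CSI at both ends,
the capacity is asymptotic to $P\ln W$ as $W\to\infty$ \cite{bzfeedback}. The
theorem asserts that nothing is lost asymptotically when the receiver has no
CSI. We give no proof of that assertion, because it is false. We prove instead
that the loss is a factor of four.

Section \ref{sec:cost} contains the whole proof of the capacity per unit cost
formula. Section \ref{sec:fading} treats the fading channel, with the converse
in the appendix. The last section compares the arguments with earlier ones and
locates the error in \cite{bz}.

\section{Capacity per cost from a likelihood ratio}\label{sec:cost}

An $(l,M,\nu,\epsilon)$ code has length $l$, $M$ equally likely messages and
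average error probability at most $\epsilon$. Its inputs satisfy
$\sum_{i=1}^l b(X_i)\le\nu$ for every message and every state sequence. We use
the definition in \cite{verdu,bz}.

\begin{definition}
A rate per unit cost $R$ is achievable if, for all $\epsilon,\gamma>0$ and all
sufficiently large $\nu$, there is an $(l,M,\nu,\epsilon)$ code with
$\ln M\ge\nu(R-\gamma)$. The capacity per unit cost is the supremum of the
achievable rates.
\end{definition}

A mapping $u:{\cal S}\to{\cal X}$ has output distribution and mean cost
\[
P_u(y)=\sum_s P_S(s)P_{Y|XS}(y|u(s),s),\qquad
c(u)=\sum_s P_S(s)\,b(u(s)).
\]
Write $P_0$ for the output distribution of the identically zero mapping, and
\[
D(u)=D(P_u\|P_0)=\sum_y P_u(y)\ln\frac{P_u(y)}{P_0(y)}.
\]
Expectation is denoted by $\E$, and $Y_1^l$ stands for $(Y_1,\dots,Y_l)$.

\begin{theorem}[Borade and Zheng]\label{thm:main}
For the channel of Section 1, with causal transmitter CSI and no receiver CSI,
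the capacity per unit cost is\footnote{Here $0/0=0$ and $d/0=\infty$ for
$d>0$. The supremum is over mappings with $c(u)<\infty$, which is all of them
when the alphabets are finite.}
\[
C=\sup_u\frac{D(u)}{c(u)}.
\]
\end{theorem}

\emph{Proof:} If $C=0$, one message suffices for the direct part. Otherwise
fix $0<R<C$. Choose a mapping $u$ and a number $a$ with
\[
c(u)<a<D(u)/R,
\]
and put $n=\lfloor\nu/a\rfloor$ and $M=\lceil e^{R\nu}\rceil$.

Give each message its own interval of $n$ symbols. The transmitter sends
$u(S_i)$ during the interval of its message and $0$ elsewhere. The receiver
declares the first interval, if there is one, whose outputs pass the test
\begin{equation}\label{eq:test}
\prod_i P_u(Y_i)>\nu M\prod_i P_0(Y_i).
\end{equation}
Three things can go wrong, and each has vanishing probability as
$\nu\to\infty$.
\begin{itemize}
\item \emph{A wrong interval passes.} Its outputs are i.i.d.\ $P_0$. Summing
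(\ref{eq:test}) over the sequences that pass shows that they have probability
at most $1/(\nu M)$. The union bound over intervals gives $1/\nu$.
\item \emph{The correct interval fails.} Its outputs are i.i.d.\ $P_u$. By the
law of large numbers,\footnote{The negative part of $\ln(P_u/P_0)$ is at most
$P_0/P_u$, whose mean under $P_u$ is at most $1$. So the expected logarithms
in this section exist, and the law of large numbers applies even if
$D(u)=\infty$, by truncation from above.}
$\frac1n\sum_i\ln\frac{P_u(Y_i)}{P_0(Y_i)}$ tends to $D(u)$, whereas
$\frac1n\ln(\nu M)$ tends to $Ra<D(u)$.
\item \emph{The cost exceeds $\nu$.} By the same law, the cost divided by $n$
tends to $c(u)<a\le\nu/n$.
\end{itemize}
To meet the cost constraint surely, send $0$ in place of any input that would
overrun the budget. This changes nothing outside the third event. Hence $R$ is
achievable.

\vspace{.2cm}
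\emph{Proof of converse:} Assume $C<\infty$, so that $D(u)\le C\,c(u)$
whenever $c(u)<\infty$. Take any $(l,M,\nu,\epsilon)$ code, with message $m$.
Let $U_i(s)$ be the input that the transmitter would send at time $i$ if $S_i$
were $s$. The mapping $U_i$ is determined by the history
$(m,S_1^{i-1},Y_1^{i-1})$, and $S_i$ is independent of that history. So, given
the history, $Y_i$ has distribution $P_{U_i}$ and $b(X_i)$ has mean $c(U_i)$.
Therefore
\begin{equation}\label{eq:lambda}
\Lambda=\prod_{i=1}^l\frac{P_0(Y_i)}{P_{U_i}(Y_i)}
\quad\mbox{satisfies}\quad
\E[-\ln\Lambda]=\sum_{i=1}^l\E[D(U_i)]\le C\sum_{i=1}^l\E[b(X_i)]\le C\nu.
\end{equation}

Weighting by $\Lambda$ erases the message from the output. Indeed, for any
fixed $y_i$, the denominator cancels in
\[
\E\left[\one\{Y_i=y_i\}\frac{P_0(Y_i)}{P_{U_i}(Y_i)}
\;\Big|\;m,S_1^{i-1},Y_1^{i-1}\right]\le P_0(y_i).
\]
Apply this for $i=l,l-1,\dots,1$ in turn, and sum over $y_1^l$ in a set $A$.
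With $Q$ the product of $l$ copies of $P_0$, we get
\begin{equation}\label{eq:erase}
\E\left[\Lambda\,\one\{Y_1^l\in A\}\mid m=j\right]\le Q(A)
\qquad\mbox{for every message $j$ and set $A$.}
\end{equation}

Let $B=1$ if the decoding is correct and $B=0$ otherwise. By (\ref{eq:erase}),
$\E[\Lambda]\le1$. Since the decoding sets $A_j$ are disjoint, also
$\E[\Lambda B]\le\frac1M\sum_jQ(A_j)\le\frac1M$. Thus $\E[\Lambda M^B]\le2$,
and Jensen's inequality gives $\E[\ln\Lambda]+\E[B]\ln M\le\ln2$. Hence
\begin{equation}\label{eq:jensen}
(1-\epsilon)\ln M\le\E[-\ln\Lambda]+\ln2.
\end{equation}
By (\ref{eq:lambda}), the right side is at most $C\nu+\ln2$. Divide by $\nu$,
let $\nu\to\infty$, and then let $\epsilon\to0$. No rate above $C$ is
achievable.\hfill Q.E.D.

\vspace{.2cm}
{\bf Remark 1:} The bound $(1-\epsilon)\ln M\le C\nu+\ln2$ holds for every
length $l$. Its proof used the cost constraint only in expectation. It also
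allowed $U_i$ to depend on past outputs. So neither an average cost constraint
nor output feedback increases the capacity per unit cost.

\section{Capacity of the wideband fading channel}\label{sec:fading}

The fading channel of \cite{bz} is
\[
\rvy_k[i]=\rvh_k[i]\,\rvx_k[i]+\rvn_k[i],\qquad 1\le k\le W.
\]
All gains and noises are independent circularly symmetric complex Gaussians of
variance $1$. The power constraint is $\sum_k\E|\rvx_k[i]|^2\le P$ at each
time $i$, with $P>0$ fixed. The transmitter knows the gains up to the current
time, the receiver knows none of them, and there is no feedback.

Let $C_W$ be the supremum of the rates, in nats per unit time, at which the
error probability can be made arbitrarily small for the given $W$. This is the
usual capacity, and it is the notion required in \cite[footnote 2]{bz}. We
write $\approx$ when the ratio of the two sides tends to $1$ as $W\to\infty$.

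As in \cite{bz}, energy is sent only where the gain crosses a threshold, but
our threshold is about half as large. Fix $\delta>0$, take $W$ large, and put
\[
p=\frac{P}{2(1+\delta)^2\sqrt W}.
\]
At each time, a vector $V\in\{0,1\}^W$ marks some bands. If more than
$(1+\delta)pW$ bands are marked, nothing is sent. Otherwise a pulse of energy
$2(1+\delta)$ is sent in every marked band with $|\rvh_k|^2\ge\frac12\ln W$. A
gain is this large with probability $W^{-1/2}$. So the mean energy is at most
$P$ for every value of $V$.

The receiver records $Z_k=\one\{|\rvy_k|^2\ge\ln W\}$ for each band. This
makes $V\to Z$ a memoryless channel with finite alphabets and no input
constraint. By Shannon's coding theorem \cite{shannon48}, every rate below
$I(V;Z)$ is achievable, for any distribution of $V$. Mark the bands
independently with probability $p$. Independence and symmetry give
\[
C_W\ge I(V;Z)\ge\sum_k\big(H(V_k)-H(V_k|Z_k)\big)=W\,I(V_1;Z_1).
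\]

Since $pW\to\infty$, Chebyshev's inequality shows that the limit on marks is
met with probability tending to $1$, even given $V_1=1$. A pulse arrives with
amplitude at least $\sqrt{(1+\delta)\ln W}$. It is missed only if
$|\rvn_k|>(\sqrt{1+\delta}-1)\sqrt{\ln W}$, which has vanishing probability. A
band without a pulse gives $Z_k=1$ with probability $1/W$. Hence
\[
\alpha=\Pr(Z_1=1|V_1=1)\approx W^{-1/2},\qquad
\beta=\Pr(Z_1=1)\le\frac{P+1}{W}.
\]
Using $(1-\alpha)\ln\frac{1-\alpha}{1-\beta}\ge(1-\alpha)\ln(1-\alpha)\ge-\alpha$,
we obtain
\[
W\,I(V_1;Z_1)\ge Wp\,D(P_{Z_1|V_1=1}\|P_{Z_1})
\ge Wp\,\alpha\left(\ln\frac{\alpha W}{P+1}-1\right)
\approx\frac{P\ln W}{4(1+\delta)^2}.
\]
As $\delta$ is arbitrary, this proves the direct part of the following
theorem. The converse is in the appendix.

\begin{theorem}\label{thm:fading}
For fixed $P>0$, the i.i.d.\ Rayleigh fading channel with causal transmitter
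CSI, no receiver CSI and no feedback has capacity $C_W\approx\frac14P\ln W$.
The same holds if the transmitter knows all the gains in advance.
\end{theorem}

{\bf Remark 2:} The scheme needs only one bit of CSI per gain, like that of
\cite{bz}. Each pulse spends about two units of energy and carries about
$\frac12\ln W$ nats.

\section{Discussion}

\subsection{Comparison with earlier proofs}

The code in Section \ref{sec:cost} is the orthogonal code of \cite{verdu,bz}.
Such codes are commonly analyzed by quoting Stein's lemma; see \cite{ding} for
a recent account. The test (\ref{eq:test}) is the standard one behind that
lemma. Thus our direct part is the known argument with the large deviation
theorems removed.

The larger saving is in the converse. Comparison with the zero input goes back
to \cite{verdu}. The closest earlier argument that we know is the hypothesis
testing converse of Polyanskiy, Poor and Verd\'u \cite{ppv} for the Gaussian
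channel without states. Products of likelihood ratios along an adaptive input
are familiar from converses with feedback \cite{wolfowitz}, and our use of
Jensen's inequality is the easy half of the Donsker--Varadhan variational
formula.

With causal CSI, the output distribution of a message need not be a product,
because the encoder may use past states. A hypothesis testing converse would
handle that distribution by data processing, the chain rule and convexity of
divergence. We never form it. The weight $\Lambda$ is allowed to depend on
states that the receiver does not see. It is then a product by construction,
and (\ref{eq:erase}) is all that the converse asks of it.

\subsection{The error in the fading paper scheme}

The scheme in \cite[Section 2]{bz} uses $\ln w$ pieces of bandwidth $w$. Each
piece signals by one of $T$ time positions and is active for a fraction
$\epsilon T/w$ of the time, with $\epsilon>0$ fixed. The rate computed there
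takes $\ln T$ to be a positive multiple of $w$. The active fraction then
exceeds $1$ for large $w$. In fact, since $(\ln T)/T\le1/e$, those pieces
together carry at most $(\ln w)/e$ nats per unit time, whatever the power.

Theorem \ref{thm:fading} shows that no other scheme reaches $P\ln W$ either.
Theorem \ref{thm:main} is not affected, since capacity per unit cost puts no
limit on the time that a code takes. Achievable rates for fading channels with
various kinds of CSI are studied in \cite{kramer}. We do not know an earlier
source for the constant $\frac14$.

\section*{Appendix: Proof of Converse of Theorem \ref{thm:fading}}

We use (\ref{eq:jensen}) again, but give the reference distribution a heavier
tail than the noise. Let $\phi(z)=e^{-|z|^2}/\pi$ be the density of a gain or
a noise sample. For $r\ge3$, put
\[
q(y)=\frac{\max\{e^{-|y|^2},\,e^{-r|y|}\}}{\pi(1+\eta)},\qquad
\eta=\Big(1+\frac2{r^2}\Big)e^{-r^2},\qquad
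\lambda=\frac{r^2}4+9r.
\]
Integration in polar coordinates, split at $|y|=r$, shows that $q$ is a
probability density on $\mathbb C$.

The next lemma weighs output divergence against state divergence, as Liu and
Viswanath \cite{liu} do for non-causal CSI. The telescoping that follows it is
a divergence form of the Gel'fand--Pinsker converse \cite{gp}.

\begin{lemma}\label{lem:one}
Let the complex random variables $\rvh,\rvx$ have any joint distribution. Let
$\rvn$ have density $\phi$ and be independent of them, and put
$\rvy=\rvh\rvx+\rvn$. Then
\[
D(P_{\rvy}\|q)\le D(P_{\rvh}\|\phi)+\lambda\left(\E|\rvx|^2+\eta\right).
\]
\end{lemma}

\emph{Proof:} Let $F$ be the density of $\rvy$ divided by $q$. Let $\mu>0$ and
$\sigma^2$ be the mean and variance of $\sqrt F$ under $q$, so that
$\mu^2+\sigma^2=1$. If $\sigma=0$, the left side is zero and we are done.
Otherwise write
\[
\sqrt F=\mu+\sigma f,\qquad\int fq=0,\qquad\int f^2q=1.
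\]
Put $\rho(h)=\frac1r e^{(1-1/r)|h|^2}$, which satisfies $\int\rho\phi=1$. We
claim that for all fixed $h,x\in\mathbb C$,
\begin{equation}\label{eq:point}
\E[\ln F(hx+\rvn)]\le\ln\left(\mu^2+\sigma^2\rho(h)\right)+t,
\qquad\mbox{where } t=\lambda(|x|^2+\eta).
\end{equation}
The lemma follows by averaging over $(\rvh,\rvx)$. The left side averages to
$D(P_{\rvy}\|q)$. Also $(\mu^2+\sigma^2\rho)\phi$ is a probability density, so
non-negativity of divergence gives
$\E\ln(\mu^2+\sigma^2\rho(\rvh))\le D(P_{\rvh}\|\phi)$.

To prove (\ref{eq:point}), write $\rho=\rho(h)$ and $G(y)=\phi(y-hx)/q(y)$.
Outside integrals, $F$, $f$ and $G$ are evaluated at $hx+\rvn$, which has
density $Gq$.

\vspace{.1cm}
\emph{Case 1: $|x|^2\le\frac14$.} Since $q\ge\phi/(1+\eta)$, a Gaussian
integral gives
\[
\int(G-1)^2q\le(1+\eta)e^{2|h|^2|x|^2}-1
\le(4|x|^2+\eta)\,e^{|h|^2/2}\le t\rho.
\]
The middle step uses $e^{sz}-1\le se^z$ for $s=4|x|^2\in[0,1]$ and
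$z=|h|^2/2$. The last step uses $\lambda\ge4r$ and $1-1/r\ge\frac12$. By
Cauchy--Schwarz, $\E f=\int f(G-1)q\le\sqrt{t\rho}$. Jensen's inequality and
Cauchy--Schwarz now give
\[
\E\ln F\le\ln\big(\E\sqrt F\big)^2
\le\ln\big(\mu+\sigma\sqrt{t\rho}\big)^2
\le\ln(\mu^2+\sigma^2\rho)+\ln(1+t),
\]
which implies (\ref{eq:point}).

\vspace{.1cm}
\emph{Case 2: $|x|^2>\frac14$.} By Cauchy--Schwarz,
\begin{equation}\label{eq:three}
F\le(\mu^2+\sigma^2\rho)\Big(1+\frac{f^2}\rho\Big)
\le(\mu^2+\sigma^2\rho)\Big(1+\frac{f^2}G\Big)\max\Big\{1,\frac G\rho\Big\}.
\end{equation}
Since $\E[f^2/G]=\int f^2q=1$, the middle factor has expected logarithm at
most $\ln2$. For the last factor, $G(y)\le2e^{r|y|}$ gives
\begin{align*}
\ln\frac G\rho&\le\ln(2r)+r|\rvn|+r|h||x|-\Big(1-\frac1r\Big)|h|^2\\
&\le\ln(2r)+r|\rvn|+\Big(\frac{r^2}4+\frac r2\Big)|x|^2.
\end{align*}
Here we maximized the quadratic in $|h|$, which is the source of the factor
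$\frac14$, and used $(1-1/r)^{-1}\le1+2/r$. The bound is positive, so it also
bounds $\ln\max\{1,G/\rho\}$. Now $\E|\rvn|\le1$, $\ln(4r)\le r$ and
$2r<8r|x|^2$. So the expected logarithms of the last two factors in
(\ref{eq:three}) sum to at most
\[
2r+\Big(\frac{r^2}4+\frac r2\Big)|x|^2\le\lambda|x|^2\le t.
\]
This proves (\ref{eq:point}) and the lemma.

\vspace{.2cm}
Now take a code of length $l$ with $M$ messages and error probability at most
$\epsilon$. Its inputs may depend on all the gains. Number its $N=lW$ symbols
by $k=1,\dots,N$, and condition on the message $m=j$. Let $D_k$ be the
divergence of the distribution of $(\rvy_1^k,\rvh_{k+1}^N)$ from the product
of $k$ copies of $q$ and $N-k$ copies of $\phi$. The gains are independent of
the message, so $D_0=0$.

Let $T_k=(\rvy_1^{k-1},\rvh_{k+1}^N)$, and let $d_k$ be its divergence from
the corresponding product. The chain rule gives
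\[
D_{k-1}=d_k+\E\left[D(P_{\rvh_k|T_k}\|\phi)\right],\qquad
D_k=d_k+\E\left[D(P_{\rvy_k|T_k}\|q)\right].
\]
The noise $\rvn_k$ is independent of $(T_k,\rvh_k,\rvx_k)$, so Lemma
\ref{lem:one} applies given $T_k$. Thus
\[
D_k\le D_{k-1}+\lambda\left(\E[\,|\rvx_k|^2\mid m=j]+\eta\right).
\]

Let $Q$ be the product of $N$ copies of $q$, and let $g_j$ be the density of
$\rvy_1^N$ given $m=j$. Then $\Lambda=Q(\rvy_1^N)/g_m(\rvy_1^N)$ satisfies
(\ref{eq:erase}), and hence (\ref{eq:jensen}). Moreover, $\E[-\ln\Lambda]$ is
the average of $D_N$ over the messages. Summing over $k$ and using the power
constraint gives
\[
(1-\epsilon)\ln M\le l\lambda(P+W\eta)+\ln2.
\]
Letting $l\to\infty$ and $\epsilon\to0$ shows that $C_W\le\lambda(P+W\eta)$.
Finally, for $W\ge e^4$ take $r=1+\sqrt{\ln W}$. Then $W\eta\to0$ and
$\lambda\approx\frac14\ln W$, so
\[
\limsup_{W\to\infty}\frac{C_W}{\ln W}\le\frac P4.\qquad\mbox{Q.E.D.}
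\]

\end{document}
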